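# The number of constraints needed to retain a strict minimizer of higher order in convex semi-infinite multi-objective optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Under a constraint qualification, a closedness condition and strong convexity assumptions of order $m$, Yu's optimality conditions certify a strict minimizer of order $m$ with at most $n+1$ constraints. We determine what remains of this finite reduction for continuous convex objectives and continuous quasiconvex constraints on a compact convex subset of $\mathbb R^n$, when there is more than one feasible point. We count the constraints needed to retain growth of order $m$, with a sufficiently small fixed constant, at all distances greater than $\delta$ from the minimizer. For semi-algebraic data and rational $m$, this number is at most $2n-1$, or of exact order $\log\log(1/\delta)$, or of exact order $\log(1/\delta)$. All three cases occur, and the trichotomy fails if convexity or semi-algebraicity is dropped. For an arbitrary index set, $O(\log(1/\delta))$ constraints suffice. If the minimizer also has order $\mu$ with $1<\mu<m$, we obtain a doubly logarithmic bound that is optimal in the worst case up to an additive constant.

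**MSC:** Primary 90C34; 90C29; secondary 52A35; 14P10

**Keywords:** semi-infinite optimization; multi-objective optimization; strict minimizer of higher order; finite reduction; lower bounds

## 1 Introduction

A basic question about a semi-infinite optimization problem is whether finitely many of its constraints can replace all of them. For scalar convex problems in $\mathbb R^n$, under compactness, continuity and Slater-type assumptions, Helly's theorem shows that $n$ constraints preserve the optimal value (see [1, 2]). Helly numbers also bound the size of optimality certificates in convex minimization [3]. The error caused by replacing the index set with a fine grid is estimated in [4]. These results concern optimality, the optimal value or the location of a solution. They do not say whether the smaller problem retains the growth of the objectives around that solution.

Such growth is described by strict minimizers of order $m$, studied in [5] for scalar problems and in [6] for vector problems. For semi-infinite multi-objective problems, Yu [7, Theorem 3.1] obtained a multiplier rule with at most $n+1$ constraints, assuming a constraint qualification and the closedness of certain cones. By [7, Theorem 4.1], the rule is sufficient when the objectives are strongly convex and the selected constraints are strongly quasiconvex, of order $m$ at the point considered. The proof uses only the selected constraints. Under these hypotheses, therefore, $n+1$ constraints retain the growth at every distance from the minimizer.

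We ask how far this conclusion extends to convex objectives and quasiconvex constraints. Let $N_m(c,\delta)$ be the least number of constraints that retain growth of order $m$, with constant $c$, at all distances greater than $\delta$. Our main result concerns semi-algebraic problems on a compact convex set, with more than one feasible point and rational $m$. It states that one of the following holds for all small $c$:
$$N_m(c,\delta)\le 2n-1,\qquad N_m(c,\delta)\asymp\log\log(1/\delta),\qquad N_m(c,\delta)\asymp\log(1/\delta).$$
The last case occurs for a problem with affine objective and constraints that satisfies every hypothesis of [7, Theorem 3.1]. To our knowledge, this count has not been studied before.

The closest earlier results are the quantitative Helly theorems of Bárány, Katchalski and Pach [8] and of Ivanov and Naszódi [9], which control one sublevel set with $2n$ sets. The difficulty in our lower bounds is that a constraint can be reused, in different combinations, at many levels. Counting combinations gives only roots of the stated bounds. Such reuse does occur for general polytopes: in fixed dimension $n$, a polytope with $N$ facets can have a planar projection with on the order of $N^{\lfloor n/2\rfloor}$ vertices [10].

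Section 2 defines the count and collects the tools. Section 3 proves the two lower bounds. Section 4 gives upper bounds for arbitrary index sets, deduces the trichotomy and presents the examples.

## 2 Notations and preliminaries

We write $\|\cdot\|$ for the Euclidean norm and $\mathbb B$ for its closed unit ball. The relation $u\asymp v$ means that $u/v$ stays between two positive constants as $\delta\downarrow0$. Constants in $\asymp$ and $O(\cdot)$ may depend on the problem, the orders and $c$, but not on $\delta$.

The problem under study is
$$\text{(P)}\qquad \text{Minimize } f(x)=(f_1(x),\dots,f_p(x))\quad\text{subject to } g_t(x)\le0\ \ (t\in T),\quad x\in X,$$
where $T$ is a nonempty set. For $S\subset T$, put
$$\Omega_S:=\{x\in X: g_t(x)\le0\text{ for all }t\in S\},\qquad \Omega:=\Omega_T.$$
Except in Example 4.3, we make the following assumption.

**(A)** The set $X\subset\mathbb R^n$ is compact and convex. Each $f_i$ is continuous and convex on $X$, and each $g_t$ is continuous and quasiconvex on $X$. A point $\bar x\in\Omega$ is given, and $\Omega\ne\{\bar x\}$.

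After a translation and a scaling, we assume that $\bar x=0$ and $X\subset\mathbb B$. Define
$$F(x):=\max_{1\le i\le p}\,\bigl(f_i(x)-f_i(0)\bigr).$$
This function is continuous and convex, and $F(0)=0$.

**Definition 2.1** (see [6, 7]) Let $m\ge1$ be real. The point $0$ is a *strict minimizer of order $m$* for (P) if there is $c>0$ such that $F(x)\ge c\|x\|^m$ for all $x\in\Omega$.

**Remark 2.1** This is [7, Definition 2.5], with the constants $c_i$ replaced by their minimum. Halving $c$ shows that it is also equivalent to semi-strict minimality in the sense of [7, Definition 2.6].

**Definition 2.2** Let $c,\delta>0$. A set $S\subset T$ is *$(c,\delta)$-admissible* for the order $m$ if
$$F(x)\ge c\|x\|^m\quad\text{for all }x\in\Omega_S\text{ with }\|x\|>\delta.$$
We denote by $N_m(c,\delta)$ the least cardinality of a finite admissible set, with value $\infty$ if there is none.

Clearly $N_m(c,\delta)$ is nondecreasing in $c$. For $\varepsilon>0$, set
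$$K_S(\varepsilon):=\{x\in\Omega_S:F(x)\le\varepsilon\},\qquad R_S(\varepsilon):=\max\{\|x\|:x\in K_S(\varepsilon)\}.$$
We omit the subscript when $S=T$, and write $t$ for $\{t\}$. By (A), $0<R_S(\varepsilon)\le1$. Convexity gives
$$K_S(\lambda\varepsilon)\subset\lambda K_S(\varepsilon)\quad\text{for }\lambda\ge1.\tag{2.1}$$

We say that $S$ *serves* the level $\varepsilon$ with constant $c$ if $cR_S(\varepsilon)^m\le\varepsilon$. This property passes to supersets of $S$ and to smaller constants. Every set serves every level $\varepsilon\ge c$. Moreover,
$$S\text{ is }(c,\delta)\text{-admissible}\iff S\text{ serves every }\varepsilon\ge c\delta^m\text{ with constant }c.\tag{2.2}$$
For the forward implication, consider separately the points of $K_S(\varepsilon)$ inside and outside $\delta\mathbb B$. For the converse, given $x\in\Omega_S$ with $\|x\|>\delta$, take $\varepsilon=\max\{F(x),c\delta^m\}$.

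**Lemma 2.1** (see [8, 9]) *There is $\gamma\ge1$, depending only on $n$, with the following properties. Let $K\neq\emptyset$ be the intersection of a nonempty family of compact convex sets in $\mathbb R^d$, where $1\le d\le n$.*

(a) *If $\operatorname{diam}K<D$, then some subfamily of at most $2d$ members has an intersection of diameter at most $\gamma D$. This holds for every norm induced by an inner product.*

(b) *If $K$ has nonempty interior, then there are $q\in K$ and at most $2d$ members whose intersection lies in $q+\gamma(K-q)$.*

For finite families, (a) is the diameter theorem of [8]. The general case follows because finitely many members have their intersection in any prescribed neighborhood of $K$. For (b), John's theorem provides affine coordinates in which $\mathbb B\subset K\subset d\mathbb B$. One then applies (a), takes $q=0$ and enlarges $\gamma$.

**Lemma 2.2** *There is $\gamma_0\ge1$ such that, for all $S\subset T$ and $\varepsilon>0$, some $J\subset S$ satisfies $|J|\le2n-1$ and $R_J(\varepsilon)\le\gamma_0R_S(\varepsilon)$.*

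*Proof* Apply Lemma 2.1(a), with $D=3R_S(\varepsilon)$, to the family consisting of $K_\emptyset(\varepsilon)$ and the sets $\Omega_t$, $t\in S$. If $K_\emptyset(\varepsilon)$ is selected, let $J$ index the other selected sets. Since $0\in K_J(\varepsilon)$, we get $R_J(\varepsilon)\le3\gamma R_S(\varepsilon)$.

Otherwise the selected intersection contains $\Omega$. Then
$$R_\emptyset(\varepsilon)\le1\le3\gamma R_S(\varepsilon)/\operatorname{diam}\Omega,$$
and we take $J=\emptyset$. □

The next lemma will allow us to assume that $\Omega$ has nonempty interior.

**Lemma 2.3** *Let $V$ be the linear span of $\Omega$, and let $N'_m$ be the count for the problem with $X\cap V$ in place of $X$. Then*
$$N'_m(c,\delta)\le N_m(c,\delta),\qquad N_m(c/2,\delta)\le N'_m(c,\delta/2)+2n.$$

*Proof* The first inequality is immediate. Let $S$ be $(c,\delta/2)$-admissible for the restricted problem. The compact set
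$$Z:=\{x\in\Omega_S:\|x\|\ge\delta,\ F(x)\le(c/2)\|x\|^m\}$$
does not meet $V$. Hence there is $\eta>0$ with $\operatorname{dist}(x,V)>\eta$ on $Z$.

Apply Lemma 2.1(a) to the sets $\Omega_t$, $t\in T$, with $D=3$ and the norm
$$\bigl(\|x\|^2+(3\gamma/\eta)^2\operatorname{dist}(x,V)^2\bigr)^{1/2}.$$
We obtain $J$ with $|J|\le2n$ and $\operatorname{dist}(x,V)\le\eta$ on $\Omega_J$. Thus $\Omega_J\cap Z=\emptyset$, and $S\cup J$ is $(c/2,\delta)$-admissible. □

**Definition 2.3** Problem (P) is *semi-algebraic* if $X$, the index set $T\subset\mathbb R^k$, the functions $f_i$ and the function $(x,t)\mapsto g_t(x)$ are semi-algebraic.

Arbitrary real coefficients are allowed. The functions need not be differentiable, and $T$ need not be compact. We use the following standard facts (see [11, 12]).

(S1) A first-order formula built from polynomial inequalities is equivalent to a quantifier-free one. If the original coefficients are integers, the new ones can be taken to be integers.

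(S2) The members of a semi-algebraic family of subsets of $\mathbb R$ are unions of a uniformly bounded number of intervals. Points count as intervals.

(S3) A semi-algebraic family of nonempty sets has a semi-algebraic selection.

(S4) A semi-algebraic function of $s>0$ either vanishes for all small $s$ or is asymptotic to $as^q$ as $s\downarrow0$, with $a\ne0$ and $q$ rational.

We also need an effective form of (S1).

**Lemma 2.4** (see [13, Theorem 14.16]) *Consider a formula with one free real variable, a block of $\ell\ge1$ existential quantifiers, and then one universal quantifier. Suppose that its polynomials have degree at most $d\ge2$ and integer coefficients of bit size at most $h$. Then it is equivalent to a quantifier-free formula whose polynomials have integer coefficients of bit size at most $hd^{O(\ell)}$. The implied constant is absolute, so the bound does not depend on the number of polynomials.*

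## 3 Necessary numbers of constraints

We begin with a covering lemma that does not involve convexity. For a semi-algebraic set $W\subset(\mathbb R^k)^\nu\times(0,1]$, write $W_\tau:=\{\varepsilon:(\tau,\varepsilon)\in W\}$. For $\beta\in(0,1]$, define
$$\varphi_W(\beta):=\inf\{\alpha\in(0,\beta]:[\alpha,\beta]\subset W_\tau\text{ for some }\tau\},$$
with $\varphi_W(\beta):=\beta$ if there is no such $\alpha$. This function is semi-algebraic and nondecreasing.

**Lemma 3.1** *Suppose that $\varphi_W>0$ on $(0,1]$. Then there is $C>0$ such that, for every $\alpha\in(0,1]$ and every nonempty finite set $S\subset\mathbb R^k$,*
$$[\alpha,1]\subset\bigcup_{\tau\in S^\nu}W_\tau\quad\Longrightarrow\quad \alpha\ge2^{-2^{C|S|}}.$$

*Proof* By (S4) and monotonicity, there is an integer $e\ge1$ with $\varphi_W(\beta)>(\beta/2)^e$ on $(0,1]$. Thus
$$\text{no fiber }W_\tau\text{ contains an interval }[(\beta/2)^e,\beta]\text{ with }0<\beta\le1.\tag{3.1}$$

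Take a quantifier-free description of $W$ and replace its coefficients by a vector of variables $a$. This gives a formula $\Phi(a,\tau,\varepsilon)$ with integer coefficients, which describes $W$ for a particular value $a=a^*$. By (S1), the values of $a$ for which the fibers of $\Phi(a,\cdot,\cdot)$ satisfy (3.1) are described by a quantifier-free formula $\Psi(a)$ with integer coefficients. In particular, $\Psi(a^*)$ holds.

For $N\ge1$, let $E_N$ be the set of $\alpha\in(0,1]$ satisfying
$$\exists\,a,t_1,\dots,t_N\ \ \forall\varepsilon:\quad \Psi(a)\ \wedge\ \Bigl(\alpha\le\varepsilon\le1\ \Rightarrow\bigvee_{1\le j_1,\dots,j_\nu\le N}\Phi(a,t_{j_1},\dots,t_{j_\nu},\varepsilon)\Bigr).\tag{3.2}$$
Any $\alpha$ satisfying the inclusion in the lemma belongs to $E_{|S|}$. It therefore suffices to bound $\inf E_N$ from below when $E_N\ne\emptyset$.

We first show that $\inf E_N>0$. By (S2), each set $\{\varepsilon:\Phi(a,\tau,\varepsilon)\}$ is a union of at most $b$ intervals, where the integer $b$ is independent of $a$ and $\tau$. Put $\beta_0=1$ and $\beta_{j+1}=(\beta_j/2)^e$. If $\alpha\in E_N$, then $[\alpha,1]$ is covered by at most $bN^\nu$ intervals. By (3.1), none of them contains two of the points $\beta_j$. Hence $\alpha>\beta_{bN^\nu}$.

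We now improve this estimate. The degrees and coefficients in (3.2) are bounded independently of $N$, and there are $kN+O(1)$ existential variables. By Lemma 2.4, $E_N$ is described by univariate integer polynomials whose coefficients have absolute value at most $H=2^{2^{O(N)}}$. The positive number $\inf E_N$ is a boundary point of $E_N$, so it is a root of a nonzero polynomial in this description. Cauchy's root bound gives $\inf E_N\ge1/(H+1)$. □

Bounding the length of a rapidly decreasing chain through the bit size of a solution is an idea used, for linear systems, in Goemans' lemma on subset sums (see [14]).

For semi-algebraic (P) and rational $m$, we shall use the semi-algebraic sets
$$W(\nu,c):=\{(\tau,\varepsilon)\in T^\nu\times(0,1]:\text{the set of entries of }\tau\text{ serves }\varepsilon\text{ with constant }c\}.$$

**Theorem 3.1** (Lower bound I) *Let* (P) *be semi-algebraic and satisfy* (A)*, and let $m\ge1$ be rational. Then either there is $c>0$ such that $N_m(c,\delta)\le2n-1$ for all $\delta>0$, or*
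$$\liminf_{\delta\downarrow0}\frac{N_m(c,\delta)}{\log\log(1/\delta)}>0\quad\text{for every }c>0.$$

*Proof* Suppose that the lower limit is zero for some $c$. Put $\nu=2n-1$, $c'=c/\gamma_0^m$ and $W=W(\nu,c')$. By (2.2) and Lemma 2.2, every nonempty $(c,\delta)$-admissible set $S$ satisfies
$$[c\delta^m,1]\subset\bigcup_{\tau\in S^\nu}W_\tau.$$
If $\varphi_W$ were positive everywhere, Lemma 3.1 would bound $|S|$ from below by a positive multiple of $\log\log(1/\delta)$ for small $\delta$. This contradicts our supposition, since an admissible set can be made nonempty by adding one index.

Hence $\varphi_W(\beta)=0$ for some $\beta\in(0,1]$. For every $\alpha\in(0,\beta)$, some set of at most $\nu$ constraints then serves all levels in $[\alpha,\beta]$ with constant $c'$. With the constant $c''=\min\{c',\beta\}$, it serves all levels $\varepsilon\ge\alpha$. By (2.2), $N_m(c'',\delta)\le\nu$ for all $\delta>0$. □

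For the second lower bound, we record each constraint by its values on a finite grid. The following observation shows that this loses little information.

**Lemma 3.2** *Let $\rho\ge1$ and $G=\frac1{2n}\mathbb Z^n\cap\rho\mathbb B$. If the convex sets $D$ and $D'$ contain $\mathbb B$ and $D\cap G=D'\cap G$, then $\frac12(D\cap\rho\mathbb B)\subset D'$.*

*Proof* For $u\in D\cap\rho\mathbb B$, the ball $\frac12u+\frac12\mathbb B$ lies in $D\cap\rho\mathbb B$. It contains the vertices of a grid cube containing $u/2$. These vertices belong to $D'$, and hence so does $u/2$. □

**Theorem 3.2** (Lower bound II) *Let* (P) *be semi-algebraic and satisfy* (A)*, and let $m\ge1$ be rational. Then either $N_m(c,\delta)=O(\log\log(1/\delta))$ for some $c>0$, or*
$$\liminf_{\delta\downarrow0}\frac{N_m(c,\delta)}{\log(1/\delta)}>0\quad\text{for every }c>0.$$

*Proof* Suppose that the lower limit is zero for some $c$. By Lemma 2.3, we may assume that $\Omega$ has nonempty interior. Then so does every $K(\varepsilon)$. John's theorem and (S3) give a semi-algebraic family of affine bijections $\Lambda_\varepsilon$, $0<\varepsilon\le1$, such that
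$$\mathbb B\subset\Lambda_\varepsilon(K(\varepsilon))\subset n\mathbb B.\tag{3.3}$$
Put $D_S(\varepsilon):=\Lambda_\varepsilon(K_S(\varepsilon))$. All these sets are convex and contain $\mathbb B$.

Fix $\lambda>1$, set $\rho=2n\gamma\lambda$, and let $G$ be the grid of Lemma 3.2. We shall find at most $4n$ constraints that serve an interval $[\alpha,\lambda\alpha]\subset(0,1/\lambda]$ with a constant independent of $\lambda$.

*Step 1. Choice of the interval.* By (S2), for $u\in G$ and $t\in T$, the set $\{\varepsilon\in(0,1]:u\in D_t(\varepsilon)\}$ has at most $b$ boundary points, where $b$ is independent of $u$ and $t$. A finite set $S$ thus gives rise to at most $b|G||S|$ such points.

The intervals $[\lambda^{-2j},\lambda^{-2j+1}]$, $j\ge1$, are disjoint. The number of them contained in $[c\delta^m,1]$ is
$$\frac{m\log(1/\delta)}{2\log\lambda}+O(1).$$
By our supposition, we can choose $\delta$ and a nonempty finite $(c,\delta)$-admissible set $S$ so that one of these intervals, say $I=[\alpha,\lambda\alpha]$, contains none of the boundary points arising from $S$. For every $t\in S$, the set $D_t(\varepsilon)\cap G$ is then constant on $I$. Lemma 3.2 yields
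$$\tfrac12\bigl(D_t(\varepsilon)\cap\rho\mathbb B\bigr)\subset D_t(\varepsilon')\quad\text{for all }t\in S\text{ and }\varepsilon,\varepsilon'\in I.\tag{3.4}$$

*Step 2. Confinement to $\rho\mathbb B$.* Apply Lemma 2.1(b) to the sets $K_t(\alpha)$, $t\in T$. We obtain $J_1\subset T$ with $|J_1|\le2n$ and $q\in K(\alpha)$ such that
$$K_{J_1}(\alpha)\subset q+\gamma(K(\alpha)-q).$$
Let $\varepsilon\in I$ and $x\in K_{J_1}(\varepsilon)$. By (2.1), there is $x_1\in K(\alpha)$ with
$$x=\lambda\gamma x_1-\lambda(\gamma-1)q-(\lambda-1)\cdot0.$$
This is an affine combination of three points of $K(\varepsilon)$, and the absolute values of its coefficients sum to less than $2\gamma\lambda$. By (3.3),
$$D_{J_1}(\varepsilon)\subset\rho\mathbb B\quad\text{for all }\varepsilon\in I.\tag{3.5}$$

*Step 3. One selection for the whole interval.* Apply Lemma 2.1(b) to the sets $D_t(\alpha)\cap\rho\mathbb B$, $t\in S$, and denote their intersection by $E$. We obtain $J_2\subset S$ with $|J_2|\le2n$ and $u_0\in E$ such that
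$$D_{J_2}(\alpha)\cap\rho\mathbb B\subset u_0+\gamma(E-u_0).$$

Put $J=J_1\cup J_2$, and let $\varepsilon\in I$ and $u\in D_J(\varepsilon)$. By (3.5) and (3.4), $u/2\in D_{J_2}(\alpha)\cap\rho\mathbb B$. Hence $u/2=\gamma u_1-(\gamma-1)u_0$ for some $u_1\in E$. A second use of (3.4) shows that $u_0/2$ and $u_1/2$ belong to $D_S(\varepsilon)$. Therefore
$$u=4\gamma\,\frac{u_1}2-4(\gamma-1)\,\frac{u_0}2-3\cdot0$$
is an affine combination of three points of $D_S(\varepsilon)$. The absolute values of the coefficients sum to less than $8\gamma$. Applying $\Lambda_\varepsilon^{-1}$, we obtain
$$R_J(\varepsilon)\le8\gamma R_S(\varepsilon)\quad\text{for all }\varepsilon\in I.$$
By (2.2), $J$ serves every level in $I$ with the constant $c'=c/(8\gamma)^m$.

*Step 4. Longer intervals.* Let $W=W(4n,c')$, which does not depend on $\lambda$. We have shown that, for every $\lambda>1$, some $\beta\le1/\lambda$ satisfies $\varphi_W(\beta)\le\beta/\lambda$. By (S4), there are $\eta>0$ and $\beta_0\in(0,1)$ such that
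$$\varphi_W(\beta)<\beta^{1+\eta}\quad\text{for }0<\beta\le\beta_0.$$
Put $\beta_{j+1}=\beta_j^{1+\eta}$. Each interval $[\beta_{j+1},\beta_j]$ is served by at most $4n$ constraints with constant $c'$. Let $c''=\min\{c',\beta_0\}$. The first $O(\log\log(1/\delta))$ of these intervals cover $[c''\delta^m,\beta_0]$. By (2.2), the union of the corresponding sets of constraints is $(c'',\delta)$-admissible. □

## 4 Sufficient numbers of constraints

The upper bounds do not require semi-algebraic data. We select constraints at a sequence of scales, as is done for approximate Pareto sets in [15]. Lemma 2.2 would cost $2n-1$ constraints per scale. A central projection lowers this to $2n-2$, which will turn out to be optimal.

**Lemma 4.1** *Suppose that $\Omega$ has nonempty interior and that $0$ is a strict minimizer of order $\mu\ge1$. There are $c_1>0$ and $r_0\in(0,1/2]$ with the following property. For every $\delta\in(0,r_0]$ there is $S_0\subset T$ with $|S_0|\le n$, and for every $r\in[\delta,r_0]$ there is $S_r\subset T$ with $|S_r|\le2n-2$, such that*
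$$F(x)\ge c_1r^{\mu-1}\|x\|\quad\text{for all }x\in\Omega_{S_0\cup S_r}\text{ with }\|x\|\ge r.\tag{4.1}$$

*Proof* Let $F(x)\ge c_0\|x\|^\mu$ on $\Omega$. By convexity, it suffices to prove (4.1) for $\|x\|=r$. If $0\in\operatorname{int}\Omega$, choose $r_0$ with $r_0\mathbb B\subset\Omega$ and use no constraints.

Otherwise, choose a ball $w+\sigma\mathbb B\subset\operatorname{int}\Omega$. The ball $-\delta(w+\sigma\mathbb B)$ does not meet $\Omega$, because $0\notin\operatorname{int}\Omega$. Since every $\Omega_t$ contains $0$, Helly's theorem gives $S_0$ with $|S_0|\le n$ and
$$\Omega_{S_0}\cap\bigl(-\delta(w+\sigma\mathbb B)\bigr)=\emptyset.\tag{4.2}$$

Use orthonormal coordinates $x=(z,y)\in\mathbb R^{n-1}\times\mathbb R$ in which $w=(0,h)$, with $0<h\le1$. Set
$$r_0=h/2,\qquad c_1=c_0\bigl(\sigma/(24\gamma)\bigr)^\mu,\qquad A=\{x\in X:\|x\|\le r_0,\ F(x)\le c_1r^\mu\}.$$
The set $A\cap\Omega$ has nonempty interior, and its points have norm at most $\kappa:=\sigma r/(24\gamma)$.

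On the half-space $y<h$, the map $\pi(z,y)=z/(h-y)$ is open and preserves convexity. Its fibers are rays issuing from $w$. For $u\in\pi(A)$, let $a(u)$ be the point of $A\cap\pi^{-1}(u)$ nearest to $w$. If $u\in\pi(A\cap\Omega_t)$, then $a(u)$ lies between $w$ and a point of $\Omega_t$, so $a(u)\in\Omega_t$. Consequently,
$$Q:=\bigcap_{t\in T}\pi(A\cap\Omega_t)=\pi(A\cap\Omega),\qquad a(u)\in A\cap\Omega\ \text{ for }u\in Q.$$
Lemma 2.1(b) in $\mathbb R^{n-1}$ gives $S_r$ with $|S_r|\le2n-2$ and $x_0\in A\cap\Omega$ such that
$$\pi(A\cap\Omega_{S_r})\subset\pi(x_0)+\gamma(Q-\pi(x_0)).$$
For $n=1$, take $S_r=\emptyset$.

Suppose that $x=(z,y)\in\Omega_{S_0\cup S_r}$ satisfies $\|x\|=r$ and $F(x)\le c_1r^\mu$. Then $x\in A$. Put $\theta=1/(3\gamma)$ and $x'=(z',y')=(1-\theta)x_0+\theta x\in A$. We have
$$\pi(x')=(1-\theta')\pi(x_0)+\theta'\pi(x),\qquad \theta'=\theta\,\frac{h-y}{h-y'}\le\frac1\gamma.$$
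Thus $\pi(x')\in Q$, and $a:=a(\pi(x'))$ has norm at most $\kappa$.

Write $a=(1-s)x'+sw$ with $0\le s<1$. Comparing last coordinates gives $1-s\ge1/3$. Solving for $x$, we find
$$x=-s'w+v,\qquad s'\ge0,\qquad \|v\|\le4\kappa/\theta=\sigma r/2.$$
Since $\sigma,h\le1$, it follows that $s'\ge r/2$. Hence $x=-s'w'$ with $w'\in w+\sigma\mathbb B\subset\mathbb B$. This in turn gives $s'\ge r\ge\delta$. Therefore $-\delta w'$ lies on the segment $[0,x]\subset\Omega_{S_0}$, contrary to (4.2). □

**Theorem 4.1** (Upper bounds) *Let* (P) *satisfy* (A)*, with $T$ arbitrary, and let $0$ be a strict minimizer of order $\mu$, where $1\le\mu\le m$. For all sufficiently small $c>0$, the following hold as $\delta\downarrow0$.*

(a) *If $\mu=1$, then $N_m(c,\delta)=O(1)$.*

(b) *In every case, $N_m(c,\delta)=O(\log(1/\delta))$.*

(c) *If $1<\mu<m$ and $\omega:=(m-1)/(\mu-1)$, then*
$$N_m(c,\delta)\le\frac{2n-2}{\log\omega}\,\log\log(1/\delta)+O(1).\tag{4.3}$$

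*Proof* By Lemma 2.3, we may assume that $\Omega$ has nonempty interior. Part (a) follows from Lemma 4.1 with $r=\delta$.

For (b), take $r_j=2^{-j}r_0$. For (c), take $r_j=r_0^{\,\omega^j}$. Let $L$ be the first index with $r_L\le\delta$. Apply Lemma 4.1 with $r_L$ in place of $\delta$, and let $S$ be the union of $S_0$ and $S_{r_0},\dots,S_{r_L}$. Then
$$|S|\le n+(2n-2)(L+1),$$
which has the required size in both cases.

Given $x\in\Omega_S$ with $\|x\|>\delta$, use (4.1) with the largest $r_j\le\|x\|$. In (b) we have $r_j\ge r_0\|x\|/2$, and in (c) we have $r_j\ge r_0\|x\|^\omega$. In either case,
$$F(x)\ge c_1(r_0/2)^{\mu-1}\|x\|^m.\qquad\square$$

**Example 4.1** Let $n\ge2$, $1<\mu\le m$, $X=\mathbb B$ and $x=(z,y)$. Minimize $y$ subject to
$$y\ge\pm\mu t^{\mu-1}z_j-(\mu-1)t^\mu\qquad(t\in[0,1],\ j=1,\dots,n-1).$$
The feasible set is $\{x\in\mathbb B:y\ge\max_j|z_j|^\mu\}$, so $0$ is a strict minimizer of order $\mu$. The constraints form $2n-2$ groups, indexed by $j$ and the sign.

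Fix $c>0$, a group and a small $s_0>0$, and let $e_j$ be the $j$th unit vector of $\mathbb R^{n-1}$. An admissible set must exclude the points
$$\bigl(\pm se_j,\ \tfrac c2s^m\bigr),\qquad\delta<s\le s_0.$$
These points satisfy all constraints of the other groups. The constraint with index $t$ in the chosen group can exclude such a point only if $t>0$ and
$$s_t<s<b\,s_t^{1/\omega},\qquad s_t:=(\mu-1)t/\mu,\qquad\omega=\frac{m-1}{\mu-1},$$
where $b>1$ depends only on $c$, $\mu$ and $m$.

If $m=\mu$, each of these intervals has length $\log b$ in the coordinate $\log s$. Together with Theorem 4.1(b), this gives $N_m(c,\delta)\asymp\log(1/\delta)$ for small $c$.

If $m>\mu$, put $v(s)=\log(1/s)+\frac{\omega}{\omega-1}\log b$. Then $v(bs^{1/\omega})=v(s)/\omega$. In the coordinate $\log v(s)$, each interval has length $\log\omega$, whereas $(\delta,s_0]$ has length $\log\log(1/\delta)+O(1)$. Summing over the groups and using (4.3), we obtain, for small $c$,
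$$N_m(c,\delta)=\frac{2n-2}{\log\omega}\,\log\log(1/\delta)+O(1).$$

**Remark 4.1** For an integer $m=\mu\ge2$, Example 4.1 satisfies all hypotheses of [7, Theorem 3.1]. The active constraints are copies of $-y\le0$, so their gradients generate a closed ray. The linearizing cone $\{y=0\}$ lies in the tangent cone $\{y\ge0\}$ of $\Omega$, which is the generalized Abadie condition for $p=1$. Thus one constraint suffices for the multiplier rule, while on the order of $\log(1/\delta)$ are needed to retain the growth.

We can now prove the main result.

**Theorem 4.2** (Trichotomy) *Let* (P) *be semi-algebraic and satisfy* (A)*, and let $0$ be a strict minimizer of rational order $m\ge1$. Then exactly one of the following statements holds for all sufficiently small $c>0$:*

(I) *$N_m(c,\delta)\le2n-1$ for all $\delta>0$;*

(II) *$N_m(c,\delta)\asymp\log\log(1/\delta)$;*

(III) *$N_m(c,\delta)\asymp\log(1/\delta)$.*

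*All three cases occur for every $n\ge2$ and every rational $m>1$. The number $2n-1$ cannot be lowered.*

*Proof* Recall that $N_m$ is nondecreasing in $c$. If the first alternative of Theorem 3.1 holds, we obtain (I). Otherwise, for every $c$, the count is bounded below by a positive multiple of $\log\log(1/\delta)$. The first alternative of Theorem 3.2 then gives (II). Its second alternative, together with Theorem 4.1(b), gives (III).

Example 4.1 with rational $\mu$ realizes (II) and (III). For (I), minimize $y$ on $\mathbb B$ subject to $-y\le0$ and $\pm z_j\le0$, $j=1,\dots,n-1$. Omitting any of these $2n-1$ constraints leaves a feasible unit segment from $0$ on which $F\le0$. Hence $N_m(c,\delta)=2n-1$ for $c\le1$ and $\delta<1$. □

Under the usual compactness and Slater assumptions, case (I) is an exact finite reduction.

**Corollary 4.1** *In Theorem 4.2, suppose also that $T$ is compact, that $g_t(x)$ is continuous in $(x,t)$ and convex in $x$, and that some $x^0\in X$ satisfies $g_t(x^0)<0$ for all $t$. Then* (I) *holds if and only if $0$ is a strict minimizer of order $m$ for a subproblem with at most $2n-1$ constraints.*

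*Proof* The existence of such a subproblem clearly implies (I). Conversely, choose $(c,1/j)$-admissible tuples $\tau_j\in T^{2n-1}$. After passing to a subsequence, $\tau_j\to\tau$. For $x\in\Omega_\tau$ and $s\in(0,1)$, the point $x_s=(1-s)x+sx^0$ satisfies the constraints of $\tau$ strictly. It therefore belongs to $\Omega_{\tau_j}$ for large $j$, and so $F(x_s)\ge c\|x_s\|^m$. Let $s\downarrow0$. □

For linear problems, the case can be read from the growth exponent. In the setting of Theorem 4.2, (S4) and (2.1) show that $R(\varepsilon)$ is asymptotic to a positive multiple of $\varepsilon^{1/\mu}$ for a rational $\mu\in[1,m]$. This $\mu$ is the least order of the strict minimizer.

**Corollary 4.2** *In Theorem 4.2, suppose that $X$ is a polytope and that all $f_i$ and $g_t$ are affine in $x$. Let $\mu$ be the least order of $0$. Then* (I) *holds if $\mu=1$,* (II) *holds if $1<\mu<m$, and* (III) *holds if $1<\mu=m$.*

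*Proof* The case $\mu=1$ follows from Theorems 4.1(a) and 4.2. Let $\mu>1$. By (S4) and monotonicity, there are a signed coordinate function $\ell$ and $a>0$ such that $\max_{K(\varepsilon)}\ell\ge a\varepsilon^{1/\mu}$ on $(0,1]$.

Let $S$ be finite and $(c,\delta)$-admissible. The function $h(\varepsilon)=\max_{K_S(\varepsilon)}\ell$ is nonnegative, nondecreasing and concave on $(0,1]$. Its graph is the upper boundary of a planar projection of a polytope in $\mathbb R^{n+1}$ defined by $|S|+O(1)$ inequalities. Hence it has $O((|S|+1)^{n+1})$ affine pieces.

By (2.2), $h(\varepsilon)\le C\varepsilon^{1/m}$ on $[c\delta^m,1]$, where we may take $C\ge a$. Suppose that $h$ is affine on $[\alpha,\beta]\subset[c\delta^m,1]$, with $\alpha<\beta$. This piece has nonnegative slope and intercept, and its affine extension majorizes $h$. Therefore
$$a\varepsilon^{1/\mu}\le C\alpha^{1/m}+C\beta^{1/m-1}\varepsilon\qquad(0<\varepsilon\le1).$$
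Choose $\varepsilon$ so that the last term is half the left side. This gives
$$\alpha\ge a'\beta^{(m-1)/(\mu-1)},$$
with $a'>0$ independent of $S$ and $\delta$.

The number of pieces must therefore tend to infinity as $\delta\downarrow0$, which excludes (I). If $\mu<m$, Theorem 4.1(c) excludes (III). If $\mu=m$, the number of pieces is at least a positive multiple of $\log(1/\delta)$, which excludes (II). □

The last two examples show that neither semi-algebraicity nor convexity can be dropped from Theorem 4.2.

**Example 4.2** Let $1=s_0>s_1>\cdots>0$ with $s_{j+1}/s_j\to0$. On the unit disc, minimize $y$ subject to $y\ge0$, $y\ge-z$ and
$$y\ge\ell_j(z):=(s_j+s_{j+1})z-s_js_{j+1}\qquad(j\ge0).$$
Since $\ell_j(z)\ge z^2$ on $[s_{j+1},s_j]$, the origin is a strict minimizer of order $2$. The first two constraints, together with those for which $s_j>\delta/2$, form a $(1/2,\delta)$-admissible set.

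Conversely, fix $c\le1/2$. The point $(s_j/2,\,s_js_{j+1})$ satisfies every constraint except possibly $y\ge\ell_j(z)$. For large $j$, it lies in the disc and violates the growth inequality. Hence that constraint is needed whenever $j$ is large and $s_j>2\delta$. It follows that
$$N_2(c,\delta)=\#\{j:s_j>\delta\}+O(1).$$
The choice $s_j=\exp(-j^2)$ gives the rate $\sqrt{\log(1/\delta)}$. Faster decreasing sequences give arbitrarily slow unbounded rates. Thus both gaps disappear for general affine constraints.

**Example 4.3** On $X=\frac12\mathbb B\subset\mathbb R^2$, minimize $y$ subject to the nonconvex polynomial constraints
$$y\ge t^4-(z-t)^2\qquad(|t|\le1/2).$$
The origin is feasible, and the choice $t=z$ gives $y\ge z^4$. Hence the origin is a strict minimizer of order $4$.

For $\delta\le1/4$, an admissible set must exclude every point $(z,0)$ with $\delta<z\le2\delta$. The constraint with index $t$ excludes such a point only if $|z-t|<t^2$, which forces $|t|<4\delta$. Each constraint therefore excludes an interval of length at most $32\delta^2$. Thus $N_4(c,\delta)\ge1/(32\delta)$ for every $c>0$.

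## 5 Conclusions

The reduction to $n+1$ constraints that follows from [7] does not extend to general convex problems, even when the multiplier rule of [7] applies. Under (A), logarithmically many constraints always retain a strict minimizer of order $m$ down to distance $\delta$. If some loss in the order is accepted, a doubly logarithmic number suffices, with the optimal coefficient given in (4.3). For semi-algebraic data, rational $m$ and small growth constants, the count is at most $2n-1$, doubly logarithmic or logarithmic. The proof of Theorem 3.1 uses effective quantifier elimination, and we leave open whether the same trichotomy holds for real-analytic data on compact index sets.
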